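# Lorenz Efficiency in Robust Linear Optimization: One Solution for All Positive Continuous Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto efficiency removes the plainly wasteful solutions of a robust optimization problem, but it can leave a continuum of others. We show that a stronger efficiency requirement leaves exactly one. Consider a robust linear problem whose feasible set and uncertainty set are polytopes, and call a distribution on the uncertainty set a *prior* if its density is continuous and strictly positive. Up to equality of payoffs, exactly one decision is undominated in the generalized Lorenz (second-order stochastic) order under every prior.

This decision is Pareto robustly optimal, and it is the lexicographic max-min solution over the continuum of scenarios. Under every prior, it is also the limit of the optimal decisions for value-at-risk, conditional value-at-risk and expected utility as risk aversion becomes extreme. Recognizing it is #P-hard. Nevertheless, a randomized algorithm, polynomial in the input size and $1/\varepsilon$, finds a Pareto robustly optimal solution that earns, in every scenario, at least a fraction $1-\varepsilon$ of its gain over the worst-case value.

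Existence and uniqueness extend to intersections of polytopes with ellipsoids, and to two-stage linear problems with right-hand-side uncertainty. Existence can fail for integer decisions, uncertain technology matrices and general convex uncertainty sets.

## 1 Introduction

Robust optimization (RO) evaluates a decision by its worst outcome over an uncertainty set. Iancu and Trichakis (2014) showed that this criterion often has many optimal solutions, some of which are beaten scenario by scenario by others. They called the undominated ones *Pareto robustly optimal* (PRO), and computed them by linear programming.

The manager is still left with a choice. In the linear model, the PRO solutions are precisely the robust solutions that are best in some interior scenario. Selecting one therefore appears to require a belief about which scenarios are likely, and RO is used when such beliefs are not trusted. With finitely many scenarios, the classical remedy is the lexicographic max-min (leximin) rule. Iancu and Trichakis observed that this rule does not readily carry over to RO. Indeed, a continuum has no second-worst scenario.

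This paper shows that the choice can be made without specifying a belief. We ask for a decision that no alternative improves upon for all risk-averse managers at once, whichever prior generates the scenarios. A prior is any distribution with a continuous, strictly positive density on the uncertainty set, such as a nondegenerate Gaussian conditioned on that set. We call such a decision *Lorenz robustly optimal* (LRO). The definition does not mention worst cases, and it imposes one condition for each of infinitely many priors, so it is not evident that it can be met.

Our contributions are as follows. In (a)–(c), the feasible set and the uncertainty set are polytopes, and the payoff is affine in the decision and affine in the scenario. No nondegeneracy is assumed.

(a) An LRO solution exists, its payoff function is unique, and it is PRO. It is the leximin solution for every prior, and it minimizes an explicit convex volume function. In every scenario it earns at least $1/k$ of the largest gain over the worst-case value that any robust solution earns there, where $k$ is at most the dimension of the uncertainty set.

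(b) Risk-averse stochastic optimization converges to this solution under every prior. This holds for value-at-risk and conditional value-at-risk as the tail probability vanishes, and for expected utility as absolute risk aversion grows uniformly.

(c) Testing whether a solution is LRO is #P-hard. A randomized polynomial-time scheme finds a PRO solution whose gain is within a factor $1-\varepsilon$ of the LRO gain in all scenarios at once.

(d) For bi-affine payoffs and compact convex feasible sets, each prior on a semialgebraic convex body has a leximin solution. It is the same for all priors if the body is cut out of a polyhedron by strictly convex constraints. A unique LRO payoff also exists for two-stage linear problems with right-hand-side uncertainty.

The selection is decided in the lower tail of the payoff. A manager who knows the distribution and is only moderately risk averse may prefer another PRO solution. Section 4.3 gives examples outside the classes above in which no LRO solution exists.

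### 1.1 Literature review

The closest work is Iancu and Trichakis (2014); we use the numbering of their August 2012 manuscript. They mention the Lorenz order as a possible way to compare constraint slacks, whereas we apply it across scenarios. De Ruiter et al. (2016) document the multiplicity of optimal affine policies. Adelhütte et al. (2023) extend PRO solutions to Euclidean spaces and semidefinite programs, and Bertsimas et al. (2024) extend them to two-stage problems. These papers use scenario-wise dominance, which generally leaves many solutions.

For finitely many scenarios, leximin selection goes back at least to Dresher (1961), and it underlies the nucleolus (Schmeidler 1969, Maschler et al. 1979). Kambhampati (2026) uses it to refine robust mechanism design with finitely many types. Perny and Spanjaard (2003) use Lorenz dominance as a robustness criterion over a finite scenario set. Limits of $L^p$ and exponential penalties select leximin points in finite polyhedral problems (Descloux 1963, Cominetti and San Martín 1994), and Abernethy et al. (2024) extend this to a wider class of sets of finite payoff vectors. The continuum case does not reduce to these results. Example 1 shows that applying leximin to the vertices of the uncertainty set can return a stochastically dominated decision.

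Several of our tools are classical. Localizing a tail probability near the minimizers is the idea of Laplace's method (see Hwang 1980). Our volume function is a multiple of the characteristic function of a cone (Vinberg 1963), whose logarithm is the universal barrier of Nesterov and Nemirovski (1994); see Güler (1996). Its connection with centroids of cross-sections is also known (Gigena 1978). Our algorithm is a Frank–Wolfe method with sampled gradients, and Zhao and Freund (2023) analyze the exact-gradient method for such barriers. To our knowledge, the existence and uniqueness theorem and the selection results built on it are new.

### 1.2 Notation

We write $t_+=\max\{t,0\}$, and use $\operatorname{ri}$, $\operatorname{int}$ and $\operatorname{vol}$ for relative interior, interior and volume. The dual of a cone $T$ is $T^*$. A convex body is a compact convex set with nonempty interior. An integral over a zero-dimensional space is evaluation at its single point.

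## 2 Lorenz Robustly Optimal Solutions

We study the problem

$$
z=\max_{x\in X}\ \min_{\xi\in U} f(x,\xi). \tag{1}
$$

Until Section 4, $X\subset\mathbb R^n$ is a nonempty polytope, $U\subset\mathbb R^m$ is a polytope with nonempty interior, and $f$ is *bi-affine*, that is, affine in each argument separately. The model of Iancu and Trichakis, with payoff $p^Tx$, takes this form in affine coordinates on the affine hull of their uncertainty set. So do multistage linear models restricted to affine policies, when the decisions are bounded and the recourse matrices and costs are fixed.

Let $X^{\rm RO}$ be the optimal set of (1). A point of $X^{\rm RO}$ is PRO if no decision pays at least as much in all scenarios and more in one. Two decisions are *equivalent* if they have the same payoff in every scenario.

A *prior* $\mu$ is a probability measure on $U$ whose density $\rho$ is continuous and strictly positive on all of $U$. Given a prior, set

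$$
H_x(t)=\mu\{\xi: f(x,\xi)\le t\},\qquad
S_x(t)=\mathbb E_\mu\,(t-f(x,\xi))_+=\int_{-\infty}^t H_x(r)\,dr .
$$

The following example shows that a PRO solution can be inefficient in distribution.

**Example 1.** Let $X=\{x\in\mathbb R^2_+: x_1+3x_2=4\}$, $U=[0,1]^2$ and $f(x,\xi)=x^T\xi$. Every feasible point has worst-case value zero and is PRO. Leximin over the four vertices of $U$ selects $x=(1,1)$. Compare it with $x^\star=(2,\tfrac23)$ under the uniform prior:

$$
H_x(t)=\begin{cases}t^2/2,&0\le t\le1,\\ 1-(2-t)^2/2,&1\le t\le 2,\end{cases}
\qquad
H_{x^\star}(t)=\begin{cases}3t^2/8,&0\le t\le \frac23,\\ (3t-1)/6,&\frac23\le t\le 2.\end{cases}
$$

Thus $H_{x^\star}\le H_x$ everywhere, with strict inequality on $(0,2]$. Under this prior, every manager with a strictly increasing utility prefers $x^\star$ to $x$.

One might expect $x^\star$ to be rejected in turn under some other prior. We will see that it never is, and that it is the only such decision.

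**Definition 1.** A decision $x'$ *Lorenz dominates* $x$ under $\mu$ if $S_{x'}(t)\le S_x(t)$ for all $t$, with strict inequality for some $t$. A decision $x\in X$ is *Lorenz robustly optimal (LRO)* if no $x'\in X$ Lorenz dominates it under any prior.

This is the generalized Lorenz order, also known as second-order stochastic dominance (Shorrocks 1983, Ogryczak and Ruszczyński 2002). It says that every nondecreasing concave utility weakly prefers $x'$, and that some such utility prefers it strictly.

**Definition 2.** Write $x'\succ_\mu x$ if there is a level $\tau$ such that $S_{x'}\le S_x$ on $(-\infty,\tau]$ and $S_{x'}(\tau)<S_x(\tau)$. A decision $x^\star\in X$ is *leximin for* $\mu$ if $x^\star\succ_\mu x$ for every $x\in X$ not equivalent to it.

For finitely many equally likely scenarios, $\succ_\mu$ is exactly the lexicographic comparison of sorted payoff vectors. Definition 2 extends that comparison without requiring a second-worst scenario. The next lemma connects the two definitions.

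**Lemma 1.** *Let $X$ be compact, $U$ a convex body and $f$ continuous.*

*(a) If $x'\succ_\mu x$ for some prior $\mu$, then $x'$ Lorenz dominates $x$ under some prior.*

*(b) A decision that is leximin for every prior is LRO. An LRO solution is equivalent to every decision that is leximin for some prior.*

*(c) If $x'\in X^{\rm RO}$ and $x\notin X^{\rm RO}$, then $x'\succ_\mu x$ for every prior. Every LRO solution is PRO.*

*Proof of Lemma 1.* (a) Since $S_{x'}(\tau)<S_x(\tau)$, some scenario satisfies $f(x,\xi)<\min\{\tau,f(x',\xi)\}$. By continuity, this inequality holds with a margin $\eta>0$ on a nonempty open subset of $U$. Let $\nu$ be a probability measure with a continuous density supported in that subset.

Under $\nu$, the difference $S_x-S_{x'}$ is nonnegative everywhere and at least $\eta$ on $[\tau,\infty)$. Under $\mu$, it is nonnegative on $(-\infty,\tau]$, and its absolute value never exceeds $\max_U|f(x,\cdot)-f(x',\cdot)|$. Hence $x'$ Lorenz dominates $x$ under the prior $(1-\epsilon)\nu+\epsilon\mu$ for small $\epsilon>0$.

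(b) If $x^\star\succ_\mu x$, or if the two are equivalent, then $x$ cannot Lorenz dominate $x^\star$ under $\mu$. This gives the first claim. The second follows from (a).

(c) We have $S_{x'}=0$ on $(-\infty,z]$ and $S_x(z)>0$, so we may take $\tau=z$. By (a), every LRO solution lies in $X^{\rm RO}$. It is PRO because scenario-wise domination implies Lorenz domination under every prior. $\square$

Three questions remain.

1. Does an LRO solution exist, and how is it characterized?
2. How does it relate to the decisions of managers who know the prior?
3. Can it be computed?

## 3 Characterizing and Finding the LRO Solution

### 3.1 Existence and Uniqueness

For $x\in X^{\rm RO}$, call $g_x=f(x,\cdot)-z$ the *upside* of $x$. Fix $x^\circ\in\operatorname{ri}X^{\rm RO}$. There is $\lambda>0$ such that $x^\circ+\lambda(x^\circ-x)\in X^{\rm RO}$ for all $x\in X^{\rm RO}$. That point has nonnegative upside, so with $\beta=1+1/\lambda$,

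$$
0\le g_x\le\beta\, g_{x^\circ}\quad\text{on }U,\qquad\text{for all }x\in X^{\rm RO}. \tag{2}
$$

Consequently, the face $F=\{\xi\in U:g_{x^\circ}(\xi)=0\}$ consists of the scenarios that are worst for all robust solutions. Put $k=m-\dim F$. If $k=0$, all robust solutions have constant payoff $z$.

Suppose $k\ge1$. Choose affine coordinates $\xi=(s,q)\in\mathbb R^{m-k}\times\mathbb R^k$ in which the affine hull of $F$ is $\{q=0\}$. Then $U\cap\{q=0\}=F$, and we also regard $F$ as a subset of $\mathbb R^{m-k}$.

The inequalities of $U$ that are tight on all of $F$ involve only $q$. They define a closed convex cone $T\subset\mathbb R^k$ with nonempty interior. The remaining inequalities are strict on $\operatorname{ri}F$. Therefore

$$
U\subset\mathbb R^{m-k}\times T, \tag{3a}
$$

and for each compact $F_0\subset\operatorname{ri}F$ there is $r>0$ such that

$$
F_0\times\{q\in T:\|q\|\le r\}\subset U. \tag{3b}
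$$

Each upside vanishes on $F$, so $g_x(s,q)=a_x^Tq$, where $a_x$ is affine in $x$. By (3b), the compact convex set $A=\{a_x:x\in X^{\rm RO}\}$ lies in $T^*$. Moreover $a_{x^\circ}\in\operatorname{int}T^*$, since otherwise (3b) would give a point of $F$ with $q\ne0$.

For $a\in T^*$, define

$$
V(a)=\operatorname{vol}\{q\in T:a^Tq\le1\}=\frac1{k!}\int_Te^{-a^Tq}\,dq. \tag{4}
$$

This is finite on $\operatorname{int}T^*$. It is infinite on the boundary of $T^*$, where the set being measured is unbounded, convex and has nonempty interior. For $a\in\operatorname{int}T^*$, let $c(a)$ be the centroid of the cross-section $B_a=\{q\in T:a^Tq=1\}$.

**Theorem 1.** *Let $X$ and $U$ be polytopes and $f$ bi-affine. There is a decision $x^\star$ that is leximin for every prior. It is the only LRO solution up to equivalence, it is PRO, and it Lorenz dominates each nonequivalent decision under some prior.*

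*If $k\ge1$, the following are equivalent for $x\in X^{\rm RO}$:*

*(i) $x$ is LRO;*

*(ii) $a_x$ minimizes $V$ over $A$;*

*(iii) $a_x\in\operatorname{int}T^*$, and $b^Tc(a_x)\le1$ for all $b\in A$.*

*Proof of Theorem 1.* The case $k=0$ follows from Lemma 1, so let $k\ge1$. By (4), $V$ is strictly convex where it is finite, and it is lower semicontinuous by Fatou's lemma. Since $V(a_{x^\circ})<\infty$, it has a unique minimizer $a^\star=a_{x^\star}$ on $A$.

Fix a prior and $x\in X^{\rm RO}$. For $t>0$, (3a) and the substitution $q=tw$ give

$$
t^{-k}H_x(z+t)=\int_{\{w\in T:\ a_x^Tw\le1\}}\int \mathbf 1_U(s,tw)\,\rho(s,tw)\,ds\,dw .
$$

As $t\downarrow0$, the integrand tends to $\rho(s,0)$ for $s\in\operatorname{ri}F$, by (3b). It tends to zero for $s\notin F$, since $U$ is closed. We use dominated convergence when $V(a_x)$ is finite and Fatou's lemma when it is infinite, and obtain

$$
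\lim_{t\downarrow0}t^{-k}H_x(z+t)=V(a_x)\int_F\rho(s,0)\,ds. \tag{5}
$$

The prior enters only through a positive factor that does not depend on $x$.

If $x$ is not equivalent to $x^\star$, then $V(a_x)>V(a^\star)$. By (5), $H_{x^\star}<H_x$ on some interval $(z,z+\delta]$, and both functions vanish below $z$. Integrating gives $x^\star\succ_\mu x$. Lemma 1(c) handles $x\notin X^{\rm RO}$. Thus $x^\star$ is leximin for every prior. Lemma 1 now yields the other assertions of the first paragraph, as well as the equivalence of (i) and (ii).

For (iii), let $a\in\operatorname{int}T^*$ and write the points of $T$ as $rq$ with $r\ge0$ and $q\in B_a$. The volume element is proportional to $r^{k-1}dr\,dq$. Hence, with $q$ uniform on $B_a$,

$$
\frac{V(b)}{V(a)}=\mathbb E\,(b^Tq)^{-k}\qquad\text{for all }b\in T^*. \tag{6}
$$

The derivative of $V$ at $a$ in the direction $b-a$ is therefore $-kV(a)\,(b^Tc(a)-1)$. So (iii) is the first-order optimality condition for the convex problem in (ii). $\square$

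Corollary 1 of Iancu and Trichakis generates PRO solutions by optimizing over $X^{\rm RO}$ in an arbitrary interior scenario. Condition (iii) says which scenario supports the LRO solution. One starts in $\operatorname{ri}F$ and moves a short distance toward the centroid of that solution's own nearly worst scenarios.

The centroid condition also controls performance far from the worst case. For this we use two standard facts about convex bodies.

**Lemma 2.** *Let $q$ be uniform on a compact convex set $B$ of dimension $k-1$, and let $w$ be affine on $B$.*

*(a) If $w\ge0$, then $\max_Bw\le k\,\mathbb Ew$.*

*(b) In general, $\max_B|w|\le4k\,\mathbb E|w|$.*

*Proof of Lemma 2.* The case $k=1$ is trivial. For $q_0\in B$ and $r\in(0,1)$, the subset $(1-r)q_0+rB$ has probability $r^{k-1}$.

For (a), let $q_0$ maximize $w$. Then $\mathbb P\{w\ge(1-r)w(q_0)\}\ge r^{k-1}$, and integrating over $r$ gives $\mathbb Ew\ge w(q_0)/k$.

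For (b), take any $q_0$ and $r=1-1/k$. The subset has probability at least $1/e$, and the mean of $w$ over it is $w(q_0)/k+r\,\mathbb Ew$. Hence $|w(q_0)|/k\le(e+1)\,\mathbb E|w|$. $\square$

**Corollary 1.** *In the setting of Theorem 1, let $k\ge1$.*

*(a) In every scenario $\xi\in U$,*
$$
g_{x^\star}(\xi)\ge\frac1k\max_{x\in X^{\rm RO}}g_x(\xi).
$$
*For each $k$, there is an instance in which no decision achieves a larger factor.*

*(b) Suppose that exactly $k$ facets of $U$ contain $F$, as holds for boxes, simplices and all simple polytopes. Take their slacks as the coordinates $q$. Then the LRO solutions are the maximizers over $X^{\rm RO}$ of $\prod_{j=1}^k(a_x)_j$.*

*Proof of Corollary 1.* For $b\in A$, Lemma 2(a) and condition (iii) give $b^Tq\le k$ on $B_{a^\star}$. By homogeneity, $b^Tq\le k\,a^{\star T}q$ on $T$, which is the inequality in (a). For tightness, let $X$ be the unit simplex in $\mathbb R^k$, $U=[0,1]^k$ and $f=x^T\xi$. Every decision has upside at most $1/k$ at some unit vector, where upside $1$ is attainable.

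In (b), $T=\mathbb R^k_+$ and $V(a)=1/(k!\prod_ja_j)$. $\square$

In part (b), the numbers $(a_x)_j$ are the dual multipliers of the inner minimization in (1). The LRO solution thus maximizes the Nash (1950) product of variables that already appear in the robust counterpart. In Example 1 it maximizes $x_1x_2$, which gives $(2,\frac23)$. In the network example of Iancu and Trichakis it maximizes $(x_1-\frac1N)(x_2-\frac1N)$, which selects $x_1=x_2=\frac12$ from a segment of PRO rates.

### 3.2 The Limit of Risk-Averse Optimization

RO is often viewed as stochastic optimization with infinite risk aversion. That view alone only places the limiting decisions somewhere in $X^{\rm RO}$. We now identify them. For $\alpha\in(0,1)$, let $Q_x(\alpha)=\inf\{t:H_x(t)\ge\alpha\}$.

**Theorem 2.** *Let $X$ and $U$ be polytopes and $f$ bi-affine, and fix any prior. Suppose that $x_j$ maximizes over $X$ one of the following criteria:*

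*(a) the value-at-risk $Q_x(\alpha_j)$, where $\alpha_j\downarrow0$;*

*(b) the conditional value-at-risk $\alpha_j^{-1}\int_0^{\alpha_j}Q_x(\alpha)\,d\alpha$, where $\alpha_j\downarrow0$;*

*(c) the expected utility $\mathbb E\,u_j(f(x,\xi))$, where $u_j\in C^2(\mathbb R)$, $u_j'>0$, $-u_j''\ge\lambda_ju_j'$ and $\lambda_j\to\infty$.*

*Then every accumulation point of $(x_j)$ is LRO. Equivalently, $f(x_j,\cdot)\to f(x^\star,\cdot)$ uniformly on $U$.*

Formula (5) is not enough to prove this. The points $x_j$ may lie outside $X^{\rm RO}$, and their payoffs may vary along $F$ on the same scale as the tail being optimized. The next lemma preserves that variation while improving the remaining factor $V$.

**Lemma 3.** *Fix a prior, and let $\bar x\in X$ not be equivalent to $x^\star$. There are a neighborhood $N$ of $\bar x$ in $X$ and numbers $t_0<t_1$, $\alpha_0>0$ and $\kappa\in(0,1)$ such that each $x\in N$ admits an $x'\in X$ with*

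$$
H_x(t_0)\ge\alpha_0,\qquad H_{x'}(t)\le\kappa H_x(t)\quad\text{for all }t\le t_1. \tag{7}
$$

*Proof of Lemma 3.* If $\bar x\notin X^{\rm RO}$, choose $\min_Uf(\bar x,\cdot)<t_0<t_1<z$ and $x'=x^\star$. The first inequality follows by continuity, and $H_{x^\star}(t_1)=0$ gives the second. We may therefore assume $\bar x\in X^{\rm RO}$, which forces $k\ge1$.

*Step 1: choice of origin.* In a finite zero-sum game, a pure strategy is used by some optimal mixed strategy if and only if it attains the value against all optimal strategies of the opponent (Bohnenblust et al. 1950). Apply this to the game between the vertices of $X$ and those of $U$. By averaging, the minimizer has an optimal strategy whose support is exactly the vertex set of $F$. Its barycenter $\xi^\circ$ lies in $\operatorname{ri}F$, and $f(x,\xi^\circ)\le z$ for all $x\in X$.

Take $\xi^\circ$ as the origin. For every $x\in X$, write

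$$
f(x,(s,q))-z=y_x(s)+a_x^Tq .
$$

Here $y_x$ is affine in $s$, and both $y_x$ and $a_x$ depend affinely on $x$. Also $y_x(0)\le0$ for all $x\in X$, and $y_x\equiv0$ for $x\in X^{\rm RO}$.

*Step 2: constants.* By moving slightly from $x^\star$ toward $x^\circ$, we find $\hat x\in\operatorname{ri}X^{\rm RO}$ with $V(a_{\hat x})<V(a_{\bar x})$. Choose $v_1,v_2$ and $\eta>0$ such that

$$
V(a_{\hat x})<v_1<v_2<V(a_{\bar x}),\qquad \kappa:=(1+\eta)^2v_1/v_2<1 .
$$

Choose a compact set $D\subset\{q\in T:a_{\bar x}^Tq<1\}$ of volume at least $v_2$. Extend $\rho$ to a positive continuous function on $\mathbb R^m$.

Now take $\theta\in(0,1)$ close to $1$, and then $r>0$ small, so that $\theta^{-2(m-k)}\le1+\eta$ and the following hold, where $\rho_-(s)=\min_{\|q\|\le r}\rho(s,q)$:

- (A) $\theta F\times\{q\in T:\|q\|\le r\}\subset U$.
- (B) If $(s,q)\in U$ and $\|q\|\le r$, then $s\in\theta^{-1}F$.
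- (C) If $s\in\theta^{-1}F$ and $\|q\|\le r$, then $\rho(s,q)\le(1+\eta)\rho_-(\theta^2s)$.

Property (A) is (3b). Property (B) follows from compactness of $U$, since $F$ lies in the interior of $\theta^{-1}F$. Property (C) follows from positivity and uniform continuity on compact sets.

*Step 3: the competitor.* Define

$$
x'=\hat x+\theta^2(x-\bar x).
$$

An inequality of $X$ that is tight at $\hat x$ is tight on all of $X^{\rm RO}$, and hence at $\bar x$. It therefore holds at $x'$ whenever $x\in X$. The other inequalities hold at $x'$ when $x$ is near $\bar x$. Since $y_x(0)\le0$, we also have

$$
y_{x'}(s)=\theta^2y_x(s)\ge y_x(\theta^2s). \tag{8}
$$

As $x\to\bar x$, we have $a_{x'}\to a_{\hat x}\in\operatorname{int}T^*$, $a_x\to a_{\bar x}$ and $y_x\to0$. We can thus choose $R$, then $\delta>0$ and $N$, so that for all $x\in N$:

- $x'\in X$, $V(a_{x'})\le v_1$, and $a_x^Tq\le1$ on $D$;
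- both $D$ and $\{q\in T:a_{x'}^Tq\le1\}$ lie in the ball of radius $R$ about the origin;
- $R(\delta+|y_x(s)|)\le r$ for every $s$ in the projection of $U$ onto $\mathbb R^{m-k}$.

That projection is convex and contains $0$, so it contains $\theta^2s$ whenever it contains $s$.

*Step 4: comparison of tails.* Fix $x\in N$ and $t\le\delta$, and put $\ell(s)=(t-y_x(s))_+$.

Suppose $(s,q)\in U$ and $f(x',(s,q))\le z+t$. By (8), $a_{x'}^Tq\le\ell(\theta^2s)$. Hence $\|q\|\le R\,\ell(\theta^2s)\le r$, and (B) gives $s\in\theta^{-1}F$. For each $s$, the set of such $q$ has volume at most $v_1\ell(\theta^2s)^k$. By (C) and a change of variables,

$$
H_{x'}(z+t)\le(1+\eta)v_1\int_{\theta^{-1}F}\rho_-(\theta^2s)\,\ell(\theta^2s)^k\,ds
\le(1+\eta)^2v_1\int_{\theta F}\rho_-(s)\,\ell(s)^k\,ds .
$$

In the other direction, let $s\in\theta F$ with $\ell(s)>0$. By (A), the set $\{s\}\times\ell(s)D$ lies in $U$, and $f(x,\cdot)\le z+t$ on it. Therefore

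$$
H_x(z+t)\ge v_2\int_{\theta F}\rho_-(s)\,\ell(s)^k\,ds .
$$

The two bounds prove the second inequality in (7), with $t_1=z+\delta$.

Finally, take $t_0=z+\delta/2$. Since $f(x,\xi^\circ)\le z$, there is a fixed neighborhood of $\xi^\circ$ in $U$ on which $f(x,\cdot)\le t_0$ for all $x\in X$. Let $\alpha_0$ be its probability. $\square$

*Proof of Theorem 2.* Let $\bar x$ not be equivalent to $x^\star$, and apply Lemma 3. Shrink $N$ so that it contains no decision equivalent to $x^\star$. It suffices to show that, for large $j$, no $x\in N$ is optimal.

For (a) and (b), let $0<\alpha\le\alpha_0$ with $\alpha<1$, so that $Q_x(\alpha)\le t_0$. If $f(x,\cdot)$ is nonconstant, then $H_x$ is continuous, and

$$
H_{x'}(Q_x(\alpha))\le\kappa\alpha<\alpha .
$$

Thus $Q_{x'}(\alpha)>Q_x(\alpha)$. If $f(x,\cdot)$ is constant, then $f(x^\star,\cdot)-f(x,\cdot)$ is a nonzero, nonnegative affine function on $U$. It is positive almost everywhere, so $Q_{x^\star}(\alpha)>Q_x(\alpha)$. In either case, $x$ is suboptimal for both criteria once $\alpha_j\le\alpha_0$.

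For (c), take $j$ with $\lambda_j>0$. Then $u_j'$ is decreasing, and $u_j'(t)\le u_j'(t_1)e^{-\lambda_j(t-t_1)}$ for $t\ge t_1$. Integration by parts and (7) give

$$
\begin{aligned}
\mathbb E\,u_j(f(x',\xi))-\mathbb E\,u_j(f(x,\xi))
&=\int u_j'(t)\,\big(H_x(t)-H_{x'}(t)\big)\,dt\\
&\ge u_j'(t_1)\Big[(1-\kappa)\,\alpha_0\,(t_1-t_0)-\frac1{\lambda_j}\Big].
\end{aligned}
$$

For large $j$, this is positive for all $x\in N$. $\square$

Managers with different priors and different measures of risk thus agree in the limit, even on the payoffs in scenarios far from the worst case.

### 3.3 Finding the LRO Solution

In this section the data are rational, and $X$ and $U$ are given by inequalities. Whereas one linear program tests the PRO property, an exact test of the LRO property is hard.

**Proposition 1.** *Deciding whether a given solution is LRO is #P-hard under polynomial-time Turing reductions, even when $X=[0,1]$.*

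*Proof of Proposition 1.* Computing the centroid $\bar v$ of the order polytope $O\subset[0,1]^d$ of a partially ordered set is #P-hard (Rademacher 2007). Given an index $j$ and a rational $\sigma\in[0,1]$, let

$$
U=\{(u,v):0\le u\le1,\ v\in uO\},\qquad f(x,(u,v))=u+\tfrac x2\,(v_j-\sigma u).
$$

Since $f\ge u/2$, we have $X^{\rm RO}=X$ and $F=\{0\}$. At $x=0$, the cross-section is $\{1\}\times O$. By Theorem 1(iii), $x=0$ is LRO if and only if $\bar v_j\le\sigma$.

The polytope $O$ is a union of at most $d!$ simplices of equal volume, with $0/1$ vertices and disjoint interiors. Hence $\bar v_j$ is rational with denominator at most $(d+1)!$, and polynomially many bisection queries determine it. $\square$

Approximation is tractable, and it gives up neither worst-case optimality nor Pareto efficiency.

**Theorem 3.** *Given a rational polyhedral instance of (1) and rational $\varepsilon,\delta\in(0,1)$, a randomized algorithm returns a PRO solution $\hat x$ such that, with probability at least $1-\delta$,*

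$$
g_{\hat x}(\xi)\ge(1-\varepsilon)\,g_{x^\star}(\xi)\qquad\text{for all }\xi\in U .
$$

*Its running time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

We use a standard consequence of sampling from convex bodies (Dyer et al. 1991, Kannan et al. 1997). Let $B$ be a rational polytope, given by inequalities, with centroid $c$. One can compute a rational point $\hat c$ such that $\hat c-c\in\sigma(B-B)$ with probability at least $1-\delta'$. The time is polynomial in the size of $B$, $1/\sigma$ and $\log(1/\delta')$. We call $\hat c$ a *$\sigma$-centroid*.

**Algorithm 1** (Centroid iteration).

1. Compute $x^\circ\in\operatorname{ri}X^{\rm RO}$, $F$ and $k$. If $k=0$, return $x^\circ$.
2. Compute $T$. Set $x=x^\circ$, $\gamma=(\varepsilon/(14k))^2$ and $\theta=\gamma/(16k^3)$.
3. Compute a $\gamma/(8k)$-centroid $\hat c$ of $B_{a_x}$, and a vertex $v$ of $X^{\rm RO}$ that maximizes $a_v^T\hat c$.
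4. If $a_v^T\hat c>1+2\gamma$, replace $x$ by $(1-\theta)x+\theta v$ and go to Step 3.
5. Choose $\bar\xi\in\operatorname{int}U$. Return a maximizer $\hat x$ of $f(\cdot,\bar\xi)$ over $\{x'\in X:f(x',\cdot)\ge f(x,\cdot)\text{ on }U\}$.

Step 5 is the linear program in Theorem 1 of Iancu and Trichakis.

*Proof of Theorem 3.* The case $k=0$ is immediate. For $k\ge1$, all iterates lie in $\operatorname{ri}X^{\rm RO}$, so $a=a_x\in\operatorname{int}T^*$. Assume for now that every centroid estimate succeeds. Lemma 2(a) then gives

$$
|b^T\hat c-b^Tc(a)|\le\tfrac\gamma8\,b^Tc(a)\qquad\text{for all }b\in T^*. \tag{9}
$$

Expectations below refer to the uniform distribution on $B_a$.

*Progress.* If Step 4 updates $x$, then (9) gives $a_v^Tc(a)\ge1+\gamma$. Scale the function $q\mapsto a_v^Tq$ down to a function $w$ with mean $1+\gamma$. By Lemma 2(a), $0\le w\le2k$.

Since $(1-\theta)^{-k-2}\le2$, Taylor's theorem gives $(1+u)^{-k}\le1-ku+2k^2u^2$ for $u\ge-\theta$. By (6),

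$$
\frac{V((1-\theta)a+\theta a_v)}{V(a)}
\le\mathbb E\,(1+\theta(w-1))^{-k}
\le1-k\theta\gamma+8k^4\theta^2
=1-\frac{\gamma^2}{32k^2}. \tag{10}
$$

*Running time.* By linear programming duality, $X^{\rm RO}$ has an extended formulation of polynomial size. A relative interior point, optimal vertices, the face $F$ and the cone $T$ can therefore be computed in polynomial time (Schrijver 1986).

The set $X^{\rm RO}$ is also described by the inequalities of $X$ and one inequality for each vertex of $U$, each of polynomial size. Each of these is either tight on all of $X^{\rm RO}$ or has slack at least $2^{-\rm poly}$ at the computed point $x^\circ$. Thus (2) holds with $\beta=2^L$, where $L$ is polynomial in the input size. It follows that $V(a_{x^\circ})\le2^{kL}V(a^\star)$.

By (10), there are at most $M=\lceil32k^3L/\gamma^2\rceil$ updates. We allow each estimate failure probability $\delta/(M+1)$, and pass to Step 5 after $M+1$ estimates in any event. The vertices of $X^{\rm RO}$ have polynomial size and $\theta$ is fixed, so all iterates have polynomial size.

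*Accuracy.* When the loop stops, set $w=a^{\star T}q$, which is positive on $B_a$. By (9),

$$
\mathbb Ew\le\frac{1+2\gamma}{1-\gamma/8}\le1+3\gamma .
$$

By (6), $\mathbb Ew^{-k}=V(a^\star)/V(a)\le1$, so Jensen's inequality gives $\mathbb Ew^{-1}\le1$. Therefore

$$
\mathbb E\,\frac{(w-1)^2}{w}=\mathbb Ew-2+\mathbb Ew^{-1}\le3\gamma .
$$

The Cauchy–Schwarz inequality yields $\mathbb E|w-1|\le\sqrt{12\gamma}$. By Lemma 2(b),

$$
\max_{B_a}|w-1|\le4k\sqrt{12\gamma}\le\varepsilon .
$$

By homogeneity, $g_{x^\star}\le(1+\varepsilon)g_x$ on $U$, which implies the claimed bound for $x$.

Step 5 lowers no payoff. Its output is PRO, because a nonnegative affine function on $U$ that vanishes at $\bar\xi$ vanishes identically. $\square$

## 4 Generalizations

This section extends existence and uniqueness beyond the polyhedral, bi-affine model. Theorems 2 and 3 are claimed only for that model.

### 4.1 Curved Uncertainty Sets

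When $U$ is curved, its nearly worst scenarios shrink at different rates in different directions, and a tangent cone no longer describes them. We use an affine rescaling instead.

**Theorem 4.** *Let $X$ be nonempty, compact and convex, $f$ bi-affine, and $U$ a semialgebraic convex body.*

*(a) Every prior has a leximin solution.*

*(b) Suppose that $U=\{\xi\in P:h(\xi)\le0\}$, where $P$ is a polyhedron and $h$ is continuous and strictly convex on $P$. Then one decision is leximin for all priors, and it is the only LRO solution up to equivalence.*

A maximum of finitely many strictly convex functions is strictly convex. Part (b) therefore covers full-dimensional intersections of polytopes, ellipsoids and $\ell_p$ balls with rational $p>1$.

*Proof of Theorem 4.* Define $x^\circ$ and $F$ as before, and note that (2) still holds. The case $F=U$ follows from Lemma 1. Otherwise, translate so that $0\in F$. Then $G=\{g_x:x\in X^{\rm RO}\}$ is a compact convex set of linear functions. Write $g_\circ=g_{x^\circ}$.

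*Rescaling.* For $t>0$, the set $C_t=\{\xi\in U:g_\circ(\xi)\le t\}$ is a convex body containing $0$. By John's ellipsoid theorem, there is an invertible linear map $L_t$ such that $L_t^{-1}C_t$ contains a ball of radius $1$ and lies within distance $2m$ of the origin. By semialgebraic choice, we may take $t\mapsto L_t$ semialgebraic (van den Dries 1998). Put

$$
K_t=L_t^{-1}U,\qquad g^t(w)=g(L_tw)/t .
$$

The maps $L_t$ are bounded, since they send a unit ball into $U$. For $g\in G$, the linear functions $g^t$ are bounded, since $0\le g^t\le\beta$ on a unit ball. Also $\operatorname{dist}(w,K_t)\le\|w\|$ for each $w$. A bounded semialgebraic function of $t$ has a limit as $t\downarrow0$. Hence

$$
L_t\to L_0,\qquad g^t\to\hat g,\qquad K_t\to K,
$$

where the last limit is in the Painlevé–Kuratowski sense and $\hat g$ depends linearly on $g$.

The set $K$ is closed and convex, contains $0$, and has nonempty interior. By convexity, the indicators of $K_t$ converge to that of $K$ off the boundary of $K$. If $w_t\in K_t$ tends to $w$, then $g_\circ(L_tw_t)=t\,g_\circ^t(w_t)\to0$. This shows that $L_0K\subset F$. If in addition $\hat g_\circ(w)<1$, then eventually $L_tw_t\in C_t$, so $\|w\|\le2m$.

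*The limiting criterion.* Fix a prior. We claim that, for $x\in X^{\rm RO}$ and $g=g_x$,

$$
\frac{S_x(z+t)}{t\,|\det L_t|}=\int_{K_t}(1-g^t(w))_+\,\rho(L_tw)\,dw
\ \longrightarrow\
\Psi(g):=\int_K(1-\hat g(w))_+\,\rho(L_0w)\,dw. \tag{11}
$$

If $\Psi(g)=\infty$, this follows from Fatou's lemma. Otherwise, $K\cap\{\hat g\le\frac12\}$ is convex, has nonempty interior and has finite volume, so it is bounded. The set $K\cap\{\hat g\le1\}$ lies in its dilation by $2$, and hence in an open ball about $0$ of some radius $R$.

For small $t$, the set $K_t\cap\{g^t\le1\}$ has no point of norm $R$, since a limit of such points would lie in $K\cap\{\hat g\le1\}$. It is convex and contains $0$, so it lies in the same ball. Dominated convergence now proves (11).

*Uniqueness of the minimizer.* The function $\Psi$ is convex and lower semicontinuous on $G$, and $\Psi(g_\circ)<\infty$. It therefore attains a finite minimum.

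Suppose that $g\ne g'$ are both minimizers. After exchanging them if necessary, there are $\xi\in U$ and $\lambda>0$ with $\lambda g(\xi)<1<\lambda g'(\xi)$. By (2), $g_\circ(\xi)>0$. For small $t$, the points $w_t=L_t^{-1}(t\lambda\xi)$ lie in $K_t$. They are bounded, because $t\xi/g_\circ(\xi)\in C_t$.

An accumulation point $w\in K$ satisfies $\hat g(w)<1<\hat g'(w)$. These inequalities persist on a subset of $K$ of positive volume, and there the midpoint convexity inequality for $(1-\cdot)_+$ is strict. Hence $\Psi((g+g')/2)<\Psi(g)$, a contradiction.

Let $g_{x^\star}$ be the unique minimizer. For each nonequivalent $x\in X^{\rm RO}$, (11) gives $S_{x^\star}<S_x$ on an interval $(z,z+\delta]$, and both functions vanish up to $z$. Together with Lemma 1(c), this proves (a).

*Independence of the prior.* If $F=\{0\}$, the prior enters $\Psi$ only through the factor $\rho(0)$, so the minimizer does not depend on it.

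If $\dim F\ge1$, strict convexity gives $h<0$ on $\operatorname{ri}F$. Define $T$ by the inequalities of $P$ that are tight on all of $F$. Then (3a) and (3b) hold. The proof of the first assertion of Theorem 1 used polyhedrality only through these two properties, so it applies unchanged. Lemma 1(b) completes the proof of (b). $\square$

### 4.2 Two-Stage Problems

Consider a fully adaptive second stage with an uncertain right-hand side:

$$
f(x,\xi)=p^Tx+\max_y\{e^Ty:Wy\le r(\xi)-Cx\},
$$

where $r$ is continuous. Suppose that the inner problem is feasible and bounded for all $x\in X$ and $\xi\in U$. Enumerating the vertices of its dual gives

$$
f(x,\xi)=\min_{i\in I}\{d_i^Tx+b_i(\xi)\}, \tag{12}
$$

with $I$ finite and each $b_i$ continuous. For such payoffs, the leximin comparison holds scenario by scenario.

**Theorem 5.** *Let $X$ be nonempty, compact and convex, $U$ a convex body, and $f$ of the form (12). There is $x^\star\in X$ such that every nonequivalent $x\in X$ admits a level $\tau$ with*

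$$
\min\{\tau,f(x^\star,\xi)\}\ge\min\{\tau,f(x,\xi)\}\qquad\text{for all }\xi\in U, \tag{13}
$$

*and with strict inequality for some $\xi$. This decision is leximin for every prior, and it is the only LRO solution up to equivalence.*

The proof adapts the successive optimization schemes of Dresher (1961) and Maschler et al. (1979). Rather than discarding scenarios one at a time, we cap the requirement in each scenario at the best payoff still attainable there.

*Proof of Theorem 5.* For a nonempty compact convex set $Y\subset X$, let $\varphi(\xi)=\max_{x\in Y}f(x,\xi)$ and

$$
Y(t)=\{x\in Y:f(x,\xi)\ge\min\{t,\varphi(\xi)\}\text{ for all }\xi\in U\}.
$$

By (12), $Y(t)$ is cut out of $Y$ by the finitely many inequalities

$$
d_i^Tx\ge\beta_i(t):=\max_{\xi\in U}\big[\min\{t,\varphi(\xi)\}-b_i(\xi)\big]. \tag{14}
$$

Each $\beta_i$ is continuous in $t$. If $d_i^Tx$ is constant on $Y$, then $d_i^Tx+b_i(\xi)\ge\varphi(\xi)$ on $Y\times U$, so inequality $i$ holds on $Y$ for every $t$.

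Let $\bar t=\max_{X\times U}f$. The set $Y(t)$ equals $Y$ for very negative $t$, so by compactness there is a largest $\tau\le\bar t$ with $Y(\tau)\ne\emptyset$. If $\tau=\bar t$, all members of $Y(\tau)$ have payoff $\varphi$ and are equivalent.

If $\tau<\bar t$, we claim that $\dim Y(\tau)<\dim Y$. Otherwise the two sets have the same affine hull. At a point of $\operatorname{ri}Y(\tau)$, every inequality (14) with $t=\tau$ whose left side is nonconstant on $Y$ is then strict. That point lies in $Y(t)$ for some $t\in(\tau,\bar t\,]$, a contradiction.

Start with $Y=X$, and repeatedly replace $Y$ by $Y(\tau)$. After at most $n+1$ rounds, all remaining decisions are equivalent. Let $x^\star$ be one of them.

A nonequivalent $x$ is removed in some round. With the $\varphi$ and $\tau$ of that round,

$$
\min\{\tau,f(x,\cdot)\}\le\min\{\tau,\varphi\}=\min\{\tau,f(x^\star,\cdot)\}.
$$

The inequality is strict somewhere because $x\notin Y(\tau)$. This proves (13).

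Since $(t-f)_+=t-\min\{t,f\}$, (13) gives $S_{x^\star}(t)\le S_x(t)$ for all $t\le\tau$, under every prior. By continuity of the payoffs, the inequality is strict at $t=\tau$. Lemma 1(b) completes the proof. $\square$

### 4.3 Models Without an LRO Solution

By Lemma 1(b), no LRO solution exists if two priors have nonequivalent leximin solutions. This happens in each of the following examples. In all three, $z=0$, and the asymptotics refer to $t\downarrow0$.

**Example 2 (Integer decisions).** Let $X=\{0,1\}$, $U=[0,1]$ and $f=x\xi+(1-x)(1-\xi)$. Then $H_1(t)\sim\rho(0)t$ and $H_0(t)\sim\rho(1)t$. Either decision is leximin for a suitable prior.

**Example 3 (Uncertain technology matrix).** Let $X=U=[0,1]$ and

$$
f(x,\xi)=\max\{y:\ y\le(1+x)\xi,\ \ y\le(2-x)(1-\xi)\}.
$$

Then

$$
H_x(t)\sim t\left(\frac{\rho(0)}{1+x}+\frac{\rho(1)}{2-x}\right).
$$

The coefficient is strictly convex in $x$, so its minimizer is the leximin solution. This minimizer equals $\frac12$ if and only if $\rho(0)=\rho(1)$.

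**Example 4 (A general convex set).** Let $X=[\frac14,\frac34]$ and $f=xq_1+(1-x)q_2$, on the semialgebraic convex body

$$
U=\big\{(s,q_1,q_2,w):\ s,q_1,q_2\in[0,1],\ \ 0\le w\le\sqrt{(1-s)q_1}+\sqrt{sq_2}\,\big\}.
$$

Integrating first over $w$ and then over $q$ gives, for an absolute constant $c_0>0$,

$$
H_x(t)\sim c_0\,t^{5/2}\left(\frac{I_1}{x^{3/2}(1-x)}+\frac{I_2}{x(1-x)^{3/2}}\right),
$$

where $I_1=\int_0^1\rho(s,0,0,0)\sqrt{1-s}\,ds$ and $I_2=\int_0^1\rho(s,0,0,0)\sqrt s\,ds$. The coefficient is strictly convex, and its minimizer equals $\frac12$ if and only if $I_1=I_2$. Thus the additional hypothesis in Theorem 4(b) cannot simply be dropped.

Positivity of the density on the boundary of $U$ also matters. In Example 1, a density proportional to $\xi_1$ gives a lower tail proportional to $t^3/(x_1^2x_2)$, which has a different minimizer.

## 5 Conclusions

For robust linear problems over polytopes, Lorenz efficiency under all positive continuous priors determines a single payoff function. The corresponding decision is worst-case optimal and Pareto efficient. It extends the leximin rule to a continuum of scenarios, and it is the common limit of the standard risk-averse criteria. It maximizes a Nash product when the uncertainty set is a simple polytope, and it can be approximated in randomized polynomial time for any polytope. Existence and uniqueness also hold for semialgebraic convex bodies cut out by linear and strictly convex constraints, and for two-stage problems with right-hand-side uncertainty. The computational complexity of these two extensions remains open.
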